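# Neural associative memory beyond one-step retrieval: algorithms and matching low-degree bounds for dense potentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity theory of binary Willshaw networks describes one particular read-out, a single threshold operation on the dendritic potentials. It does not say whether other efficient procedures can retrieve more from the same synapses. This work studies that question for auto-association of random patterns with mean activity $k=n^{\alpha+o(1)}$, $0<\alpha<1$, a polynomially small fraction $p_0$ of silent synapses, and cues that are random parts of a stored pattern. The decisive quantity is $\Lambda=k^2p_0/(np_{01})$, where $p_{01}$ is the error probability of one-step retrieval in the binomial approximation. If $\Lambda$ is polynomially small, then every polynomial in the synaptic weights of degree up to a small power of $n$ fails, and none is asymptotically better correlated with the pattern than the one-step output. If $\Lambda$ is polynomially large, a polynomial-time algorithm retrieves the pattern with $o(k)$ errors. Thus, for cues containing a fixed fraction of a pattern, low-degree methods cannot exceed the maximal load of the binomial theory. For $\alpha>1/2$, on the other hand, three neurons suffice for exact recall at any fixed fraction below $2-1/\alpha$ of the full pattern capacity. The lower bound rests on a Bessel inequality for the dependent entries of the memory matrix.

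**Key words.** neural network, Willshaw model, pattern completion, storage capacity, low-degree polynomials, random intersection graph

**AMS subject classifications.** 92B20, 68Q87, 60C05

## 1. Introduction

An *associative memory* stores a collection of patterns and is asked to reproduce one of them from a cue. In the Willshaw model [18, 13] the patterns are binary vectors with about $k$ active units among $n$. A binary synapse is switched on if its two neurons have ever been active together. In *one-step retrieval*, a neuron fires if it is connected to all neurons of the cue.

Knoblauch [9] computed the exact distribution of the dendritic potentials and compared it with the binomial approximation, which treats the synapses as independent. His purpose was to justify the theory of *dense potentiation*, where $k/\log n\to\infty$ and almost all synapses are on. In this regime the few silent synapses can be represented economically, which gives high capacities per bit and per synapse [10].

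These capacities belong to a read-out that inspects only the synapses leaving the cue. Iterative and bidirectional procedures use the rest of the matrix and improve finite networks considerably [15, 17]; rigorous results for particular dynamics are given in [6]. How much can be retrieved efficiently when the procedure is not prescribed?

The closest results come from the theory of random intersection graphs, which is another name for auto-associative Willshaw matrices. Göbel, Ruff, and Schiller [5] recover all patterns in polynomial time if $k\gg\sqrt{n\log n}$. In a model allowing additional noise edges, they derive hardness for $k\ll\sqrt n$ from the planted clique hypothesis. Chen, Song, Tao, and Zhang [4] recover patterns by estimating intersection numbers from common zeros. Both analyses need a memory load bounded away from one. For polynomial $k$ this covers only a fraction $O(1/\log n)$ of the pattern capacity.

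Lower bounds for estimation by low-degree polynomials were developed by Schramm and Wein [14] and Sohn and Wein [16]. For a single clique planted among *independent* edges, the relevant signal-to-noise ratio is $k^2p_0/n$. In a Willshaw network, however, all noise is cross-talk from other patterns. The matrix is a deterministic function of these patterns, and small subgraph counts can already reveal the dependence of its entries [2]. The distribution of a single potential therefore does not settle the question.

In this work we obtain algorithms and low-degree lower bounds that meet at one threshold, for polynomial pattern activity and polynomially small $p_0$. Section 2 defines the model and states the results. Section 3 proves that, below the threshold, polynomials of the memory matrix satisfy the same Bessel inequality as polynomials of independent synapses. Section 4 deduces the optimality of one-step retrieval among low-degree methods. Section 5 gives the retrieval algorithms.

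## 2. Binary associative networks with dense potentiation

**2.1. Learning and one-step retrieval.** We use the model of [9] with random pattern activity and without synaptic noise. The components of $\mathbf u^1,\dots,\mathbf u^M\in\{0,1\}^n$ are independent, and each is active with probability $p=k/n$. Patterns are identified with their sets of active units. For $i\ne j$ put

$$S_i=\{\mu:u_i^\mu=1\},\qquad X_{ij}=|S_i\cap S_j|,\qquad A_{ij}=\min(1,X_{ij}),\qquad Y_{ij}=1-A_{ij}.$$

Thus $|S_i|$ is the *unit usage*, $X_{ij}$ the *coincidence count*, and $\mathbf A$ the *memory matrix*, whose diagonal we ignore. A synapse is silent with probability $p_0=(1-p^2)^M$. The *memory load* is $p_1=1-p_0$.

The *cue* $Z$ contains each active unit of $\mathbf u^1$ independently with probability $\lambda$. We write $z=|Z|$. Given $Z$, the remaining components of $\mathbf u^1$ are independent with mean

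$$q=\frac{p(1-\lambda)}{1-\lambda p}\le p .$$

One-step retrieval keeps the cue and returns $\hat v_j=\prod_{c\in Z}A_{cj}$ for $j\notin Z$. The binomial approximation of its add-error probability is $p_{01}=p_1^{\lambda k}$.

**2.2. The asymptotic regime.** Throughout, $n\to\infty$ and

$$k=n^{\alpha+o(1)},\qquad p_0=n^{-\gamma+o(1)},\qquad 0<\alpha<1,\quad\gamma>0. \tag{2.1}$$

The mean coincidence count is then $\nu=Mp^2\sim\gamma\ln n$, so

$$M\sim\gamma\,(n/k)^2\ln n. \tag{2.2}$$

A sharp value of the exponent $\gamma$ is therefore a sharp constant in the number of patterns. For the cue we assume

$$\lambda k\to\infty,\qquad \limsup\lambda<1,\qquad \frac{\lambda kp_0}{\ln n}\to\beta\in[0,\infty). \tag{2.3}$$

Then $p_{01}=n^{-\beta+o(1)}$ and

$$\Lambda:=\frac{k^2p_0}{n\,p_{01}}=n^{\delta+o(1)},\qquad \delta:=2\alpha+\beta-\gamma-1. \tag{2.4}$$

Since $z/(\lambda k)\to1$ in probability, we will condition on cues with $z\sim\lambda k$.

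The symbol $\tilde O$ hides powers of $\ln n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. Call $S$ *regular* if $\big||S|-Mp\big|\le\sqrt{Mp}\,\ln n$. Call a pair of regular sets *regular* if $|S\cap S'|\le\ln^2n$. By Chernoff's bound, a random set is regular w.o.p., and it forms a regular pair with any given regular set w.o.p. For regular $S$,

$$(1-p)^{|S|}=p_0\big(1+\tilde O(\sqrt p)\big). \tag{2.5}$$

We also use these notions for the $M-1$ patterns other than $\mathbf u^1$. This changes $p_0$ only by a factor $1+O(p^2)$.

Given its own set $S$, a neuron outside $\mathbf u^1$ fires with probability $(1-(1-p)^{|S|})^z$. Since $zp_0=O(\ln n)$, eq. 2.5 gives

$$E(\hat v_j\mid Z)=q+(1+o(1))\,p_1^z. \tag{2.6}$$

**2.3. The retrieval threshold.** Algorithms are given $\mathbf A$, the cue, and the model parameters.

**THEOREM 2.1.** *Assume eqs. 2.1 and 2.3.*

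*(a) Let $\delta<0$. There is $\eta>0$ such that the following holds conditionally on any cue with $z\sim\lambda k$. For $j\notin Z$, and uniformly over real polynomials $f$ of degree at most $n^\eta$ in the entries of $\mathbf A$,*

$$\big(E\,u_j^1f\big)^2\le(1+o(1))\,\frac{q^2}{p_1^{z}}\;Ef^2, \tag{2.7}$$

$$E(f-u_j^1)^2\ge(1-o(1))\,q. \tag{2.8}$$

*The coefficients of $f$ may depend on $Z$ and $j$. The one-step output $\hat v_j$ attains the bound in eq. 2.7 up to a factor $1+o(1)$.*

*(b) Let $\delta>0$. With probability tending to one, a polynomial-time algorithm returns a vector at Hamming distance $o(k)$ from $\mathbf u^1$.*

*(c) Let $\beta>0$ and $\gamma<\alpha$. Then exhaustive search achieves the accuracy in (b), whatever the sign of $\delta$.*

By eq. 2.8, a low-degree estimate has asymptotically no smaller squared error than the cue itself. Part (c) shows that, for $\beta>0$ and $\gamma<\alpha$, this failure is not caused by a lack of information.

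The class in (a) contains $n^\eta$ steps of linear iteration. It also contains $T$ rounds with polynomial transfer functions of degree $r$ if $(2r)^T\le n^\eta$. One-step retrieval agrees w.o.p. with the polynomial $\prod_{1\le i\le\ln^2n}(1-\frac1i\sum_{c\in Z}Y_{cj})$. Low-degree bounds are commonly taken as evidence of computational hardness [14, 16], but (a) is a theorem about polynomials only. It does not formally exclude other algorithms, such as repeated hard thresholding.

When $\beta=0$, part (b) follows from a stronger statement: the clipping of the Hebbian counts can be undone.

**THEOREM 2.2.** *Assume eq. 2.1 with $\gamma<2\alpha-1$. Then w.o.p. a polynomial-time algorithm computes from $\mathbf A$ all coincidence counts $X_{ij}$ and the unordered list of all stored patterns, without error. Given three randomly chosen active units of $\mathbf u^1$, it returns exactly $\mathbf u^1$ with probability $1-\tilde O(k/n)$.*

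**2.4. Consequences for storage capacity.** First let $\lambda\in(0,1)$ be fixed and $p_0\sim\beta\ln n/(\lambda k)$ with $\beta>0$. Then $\gamma=\alpha$ and $\delta=\alpha+\beta-1$, so the threshold is

$$p_0\sim\frac{\ln(n/k)}{\lambda k}. \tag{2.9}$$

This is the maximal load of the binomial theory [9, eq. 2.20], from which the compression capacities are derived. If $p_0$ is larger by a constant factor, one-step retrieval makes $o(k)$ errors. If it is smaller by a constant factor, all polynomials of degree $n^\eta$ fail. The corresponding full pattern capacity is $M\sim\alpha(n/k)^2\ln n$.

Now take a small cue, $\lambda k=n^{\zeta+o(1)}$ with $0\le\zeta<\alpha$. For $\gamma<\zeta$ one-step retrieval succeeds, as one sees by thinning the cue to $\beta=1$. For $\gamma>\zeta$ it fails, and $\beta=0$. The two theorems therefore place the boundary between polynomial-time retrieval and low-degree failure at

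$$M\sim\max(\zeta,\,2\alpha-1)\,(n/k)^2\ln n, \tag{2.10}$$

whenever the maximum is positive. For $\alpha>1/2$, three neurons reach any fixed fraction below $2-1/\alpha$ of the full capacity. Two neurons do not single out a pattern, since they share about $\nu\to\infty$ patterns.

## 3. A Bessel inequality for the memory matrix

A *graph* $F$ is a set of pairs of neurons, and $V(F)$ is the set of their endpoints. Write $Y^F=\prod_{e\in F}Y_e$ and $E_F=E(\,\cdot\mid Y^F=1)$. Let $\mathcal G$ be the set of graphs with at most $D$ edges. The Möbius transform of $g:\mathcal G\to\mathbb R$ is

$$\hat g(H)=\sum_{F\subseteq H}(-1)^{|H\setminus F|}g(F),\qquad\text{so that}\qquad g(F)=\sum_{H\subseteq F}\hat g(H).$$

**THEOREM 3.1.** *Assume eq. 2.1 with $\gamma>2\alpha-1$. Let $0<20\eta\le\min(1-\alpha,\ \gamma,\ 1+\gamma-2\alpha)$ and $D=\lfloor n^\eta\rfloor$. For every $g:\mathcal G\to\mathbb R$ there is a function $W$ of the stored patterns with*

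$$E_FW=g(F)\quad(F\in\mathcal G),\qquad EW^2\le(1+o(1))\sum_{H\in\mathcal G}\hat g(H)^2p_0^{|H|}. \tag{3.1}$$

*The term $o(1)$ does not depend on $g$.*

To see the meaning of this, let $f$ be a multilinear polynomial in $Y$ of degree at most $D$. Put $a_H=E(Y^H\partial_Hf)$, where $\partial_H$ differentiates once in each variable of $H$. Then $EWf=\sum_H\hat g(H)a_H$. Choosing $\hat g(H)=a_Hp_0^{-|H|}$ and applying Cauchy–Schwarz gives

$$\sum_Ha_H^2\,p_0^{-|H|}\le(1+o(1))\,Ef^2 .$$

For independent synapses, Parseval's identity gives the same inequality.

The proof occupies the next three subsections. We fix

$$\rho=n^\eta,\qquad y_*=n^{-4\eta},\qquad\theta=n^{-5\eta},\qquad d=\lceil2/\eta\rceil .$$

**3.1. A test function for one synapse.** We construct a function of the coincidence count that equals one on a silent synapse and is almost uncorrelated with the other synapses. Let

$$w(t)=Et^{X_e}=(1+p^2(t-1))^M,$$

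with $0^0=1$, so that $w(0)=p_0$. For $r=1,\dots,d$ put $t_r=1-r/\nu$. Then $w(t_r)\to e^{-r}$. By Lagrange interpolation there are numbers $c_r$ with $|c_r|\le\nu^{d-1}$ such that $P(0)=\sum_rc_rP(t_r)$ for all polynomials of degree less than $d$. Define

$$\mathcal Lh=\frac{h(0)-\sum_rc_rh(t_r)}{1-p_0\sum_rc_r/w(t_r)},\qquad \psi(x)=p_0\,\mathcal L\!\left[\frac{t^x}{w(t)}\right].$$

Then $\psi(0)=1$. The functional $\mathcal L$ is a signed measure on $[0,1]$ of total variation $K$, where $1/2\le K=\tilde O(1)$. It annihilates polynomials of degree less than $d$. If $h$ is holomorphic on $|t|\le\rho$, Cauchy's estimate for its Taylor coefficients gives

$$|\mathcal Lh|\le2K\rho^{-d}\max_{|t|\le\rho}|h|\le2Kn^{-2}\max_{|t|\le\rho}|h|. \tag{3.2}$$

Furthermore, $\psi(x)=(1+\tilde O(p_0))\,0^x+\sum_r\tilde O(p_0)\,t_r^x$, with coefficients independent of $x$. Squaring shows that

$$\psi(x)^2=p_0\,\mathcal L_2[t^x/w(t)] \tag{3.3}$$

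for a signed measure $\mathcal L_2$ on $[0,1]$ of total variation $1+\tilde O(p_0)$. For a graph $H$ we write $\psi_H=\prod_{e\in H}\psi(X_e)$.

**3.2. The joint generating function.** Let $J$ and $F$ be graphs without common edges, each with at most $2D$ edges. Let $V\supseteq V(J)\cup V(F)$ have at most $8D$ elements. Define

$$\Xi(\mathbf t)=\sum_{T}\ \prod_{i\in T}y_i\prod_{e\in J,\ e\subseteq T}t_e,\qquad Q=\left(\frac{\Xi(\mathbf t)}{\Xi(\mathbf 1)}\right)^{M}\prod_{e\in J}\frac1{w(t_e)},$$

where $T$ runs over the subsets of $V$ that contain no edge of $F$. Conditioning on $Y^F=1$ leaves the patterns independent and forbids each of them to contain an edge of $F$. Hence, if all $y_i$ equal $y:=p/(1-p)$,

$$Q=E_F\prod_{e\in J}\frac{t_e^{X_e}}{w(t_e)}. \tag{3.4}$$

As in cluster expansions, it is useful to let some of the $y_i$ be complex.

**LEMMA 3.2.** *Let $y_i=y$ on $V(J)$ and $|y_i|\le y_*$ elsewhere. Let $|t_e|\le\rho$ on a fixed forest in $J$, and $|t_e|\le1$ on the other edges. On this polydisc $Q$ is holomorphic and $Q=1+o(1)$, uniformly in all choices.*

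*Proof.* We have $\Xi(\mathbf 1)=1+O(Dy_*)$. In $\Xi(\mathbf t)-\Xi(\mathbf 1)$, group the sets $T$ by $U=T\cap V(J)$. If $U$ contains no edge of $F$, the sum over $T\setminus U$ contributes a factor $1+O(Dy_*)$.

Sets with $|U|\le1$ cancel. A set with $|U|=2$ contributes only if it is an edge $e\in J$. Since $e\notin F$, its contribution is $p^2(t_e-1)(1+O(Dy_*))$. A set of size $m\ge3$ contains fewer than $m$ forest edges, so these sets contribute $O(\sum_{m\ge3}(8Dp\rho)^m)$. Thus

$$\frac{\Xi(\mathbf t)}{\Xi(\mathbf 1)}=1+p^2\sum_{e\in J}(t_e-1)+O\big(p^2D^2\rho y_*+(Dp\rho)^3\big).$$

Take logarithms and use $M^{-1}\ln w(t_e)=p^2(t_e-1)+O(p^4\rho^2)$. The linear terms cancel, which leaves

$$\ln Q=O\big(\nu n^{-\eta}+\nu pn^{6\eta}\big)=o(1).$$

All denominators are nonzero, so $Q$ is holomorphic. ∎

Let $\mathcal L^J$ denote the application of $\mathcal L$ in each variable $t_e$, $e\in J$. A spanning forest of $J$ has at least $|V(J)|/2$ edges. Use eq. 3.2 on these edges and the total variation of $\mathcal L$ on the others. This gives

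$$\big|p_0^{|J|}\mathcal L^JQ\big|\le(1+o(1))\,(2Kp_0)^{|J|}\,n^{-|V(J)|} \tag{3.5}$$

for all $y_i$ allowed in Lemma 3.2. By eq. 3.4, the quantity inside the absolute value equals $E_F\psi_J$ when all $y_i=y$.

**3.3. Construction of $W$.**

**LEMMA 3.3.** *Let $\mathbf N$ be a matrix indexed by $\mathcal G$ with zero diagonal and*

$$|N_{FH}|\le3\,\theta^{|F\triangle H|}\,n^{-|V(F)\triangle V(H)|/2}.$$

*Then its spectral norm is $o(1)$.*

*Proof.* Give $F$ the weight $\omega_F=n^{-|V(F)|/2}$. With $m=|F\triangle H|$ and $b=|V(F)\setminus V(H)|$, we have $|N_{FH}|\,\omega_F/\omega_H\le3\theta^mn^{-b}$. For given $H$, $m$, and $b$ there are at most $(n^b/b!)(4D)^{2m}$ graphs $F$. Hence

$$\sum_F|N_{FH}|\frac{\omega_F}{\omega_H}\le9\sum_{m\ge1}(16D^2\theta)^m=o(1).$$

The same holds for the transpose, and Schur's test applies. ∎

*Proof of Theorem 3.1.* We look for $W=\sum_{H\in\mathcal G}x_Hp_0^{-|H|/2}\psi_H$. Let $g_H(F)=E_F\psi_H$, and define

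$$\Gamma_{FH}=p_0^{-(|F|+|H|)/2}E\psi_F\psi_H,\qquad T_{FH}=p_0^{(|F|-|H|)/2}\,\hat g_H(F).$$

Then $EW^2=\mathbf x^T\Gamma\mathbf x$. The conditions $E_FW=g(F)$ are equivalent to $(\mathbf T\mathbf x)_F=p_0^{|F|/2}\hat g(F)$ for all $F\in\mathcal G$. It therefore suffices to prove

$$\|\Gamma\|\le1+o(1),\qquad\|\mathbf T-\mathbf I\|=o(1).$$

By the choice of $\eta$, for large $n$,

$$2(K+1)\sqrt{p_0}\le\theta,\qquad 4p\sqrt{p_0}/y_*\le\theta n^{-1/2}. \tag{3.6}$$

The second inequality is where $\gamma>2\alpha-1$ is used.

*The matrix $\Gamma$.* Put $J=F\triangle H$. Apply Lemma 3.2 with variables on $F\cup H$, no conditioning, and a spanning forest of $J$. Use $\mathcal L$ on $J$ and $\mathcal L_2$ on $F\cap H$. Since $(1+\tilde O(p_0))^D=1+o(1)$, eqs. 3.2–3.4 yield

$$|\Gamma_{FH}|\le(1+o(1))\,(2K\sqrt{p_0})^{|J|}\,n^{-|V(J)|}.$$

The diagonal is at most $1+o(1)$. Since $V(J)\supseteq V(F)\triangle V(H)$, Lemma 3.3 applies to the rest.

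*The matrix $\mathbf T$.* Put $L=F\setminus H$. The subgraphs of $F$ are the graphs $(H\setminus J)\cup L'$ with $H\setminus F\subseteq J\subseteq H$ and $L'\subseteq L$. When all synapses of such a subgraph are silent, $\psi_H=\psi_J$, because $\psi(0)=1$. Thus

$$\hat g_H(F)=\sum_{H\setminus F\subseteq J\subseteq H}(-1)^{|J\cap F|}\Delta_J,\qquad \Delta_J=\sum_{L'\subseteq L}(-1)^{|L\setminus L'|}E_{(H\setminus J)\cup L'}\,\psi_J .$$

The term $J=\emptyset$ contributes $1$ if $F=H$ and $0$ otherwise. It accounts for the identity matrix.

Let $J\ne\emptyset$ and $b=|V(F)\setminus V(H)|$. If a component of $L$ avoids $V(H)$, then by independence its edges do not affect the expectations, and $\Delta_J=0$. We may therefore assume that every component meets $V(H)$, which implies $b\le|L|$.

Regard $\Delta_J$ as a function of the $b$ variables $y_i$, $i\in V(F)\setminus V(H)$. Each of its $2^{|L|}$ terms is bounded by eq. 3.5. If one such $y_i$ is zero, an edge of $L$ at $i$ has no effect on $\Xi$, and the terms cancel in pairs. Lemma A.1 gives

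$$|\Delta_J|\le2^{|L|+1}(2Kp_0)^{|J|}\,n^{-|V(J)|}\,(2p/y_*)^b .$$

Now $p_0^{(|F|-|H|)/2}\le p_0^{(|L|-|J|)/2}$ and $V(J)\supseteq V(H)\setminus V(F)$. With eq. 3.6 we obtain

$$\begin{aligned}p_0^{(|F|-|H|)/2}|\Delta_J|&\le2\,(2K\sqrt{p_0})^{|J|}\,n^{-|V(J)|}\,(2\sqrt{p_0})^{|L|-b}\,(4p\sqrt{p_0}/y_*)^b\\&\le2\,\theta^{|J|+|L|}\,n^{-|V(F)\triangle V(H)|/2}.\end{aligned}$$

Finally, sum over the nonempty $J$. For $F=H$ the sum is at most $2((1+\theta)^D-1)=o(1)$. For $F\ne H$ we have $\sum_J\theta^{|J|+|L|}\le(1+\theta)^D\theta^{|F\triangle H|}$, so Lemma 3.3 applies. ∎

## 4. Optimality of one-step retrieval below the threshold

We prove Theorem 2.1(a). Condition on $Z$, fix $j\notin Z$, and choose $0<20\eta\le\min(1-\alpha,\gamma,-\delta)$. Since $-\delta\le1+\gamma-2\alpha$, Theorem 3.1 is available.

**4.1. A dual certificate.** Following the duality principle of Sohn and Wein [16], we replace $u_j^1$ by a variable of small norm that has the same inner products with all low-degree polynomials. Approximate orthogonality has also been used for such bounds in [3]. Our certificate is built from the hidden coincidence counts of the *other* patterns.

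For $F\in\mathcal G$ let

$$\pi(F)=\mathrm{pr}\big[u_j^1=1\ \big|\ \mathbf u^1\text{ contains no edge }e\in F\text{ with }e\not\subseteq Z\big].$$

Let $G_e$ indicate that none of $\mathbf u^2,\dots,\mathbf u^M$ contains $e$. Then

$$Y^F=G^F\cdot1[\mathbf u^1\text{ contains no edge of }F].$$

Apply Theorem 3.1 to these $M-1$ patterns with $g=\pi$. The resulting $W$ satisfies $EWG^F=\pi(F)EG^F$, and the pair $(W,G)$ is independent of $\mathbf u^1$. Consequently

$$E\,WY^F=\pi(F)\,EY^F=E\,u_j^1Y^F .$$

If $F$ has an edge inside $Z$, all three terms are zero. By linearity and Cauchy–Schwarz, every $f$ of degree at most $D$ satisfies

$$(E\,u_j^1f)^2\le(1+o(1))\,Ef^2\sum_{H\in\mathcal G}\hat\pi(H)^2p_0^{|H|}. \tag{4.1}$$

**4.2. Evaluation of the sum.** Let $H^\circ$ consist of the edges of $H$ that avoid $Z$. Put $U=\{j\}\cup(V(H)\setminus Z)$ and $v=|U|-1$. If $H$ has an edge inside $Z$, or if the graph $(U,H^\circ)$ is disconnected, then some edge never affects $\pi$ on the subgraphs of $H$. In these cases $\hat\pi(H)=0$. We consider the remaining graphs.

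If $v=0$, then $H$ is a possibly empty set of edges from $j$ to the cue, and $\hat\pi(H)=\pm q$. These graphs contribute at most $q^2(1+p_0)^z$.

Let $v\ge1$. For each $i\in U$, the value $\pi(F)$ depends on the edges from $i$ to $Z$ only through whether there is at least one. If $H$ has such edges, the signs of all their nonempty subsets add up to $\pm1$. Thus $\hat\pi(H)$ is a sum of at most $2^{|H^\circ|+v+1}$ values of $\pm\pi$. Each value has the form

$$\sum_{T\ni j}\prod_{i\in T}y_i\ \Big/\ \sum_T\prod_{i\in T}y_i,\qquad y_i=\frac q{1-q},$$

where $T$ runs over the subsets of $U$ permitted by the conditioning. This ratio is at most $2q$ in absolute value when the $y_i$, $i\ne j$, vary in the complex disc of radius $y_*$. If one of them is zero, an edge of $H^\circ$ at that vertex has no effect, and the alternating sum vanishes. Lemma A.1 gives

$$|\hat\pi(H)|\le4q\,2^{|H^\circ|}(4p/y_*)^v .$$

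There are at most $n^v$ choices of $U$, and at most $(2D)^{2m}$ choices of $H^\circ$ with $m$ edges. Connectedness requires $m\ge v$. The edges between $U$ and $Z$ have total weight at most $(1+p_0)^{z(v+1)}$. Hence the graphs with $v\ge1$ contribute at most

$$32\,q^2(1+p_0)^z\sum_{v\ge1}\Big(256\,D^2y_*^{-2}\,np^2p_0(1+p_0)^z\Big)^v .$$

The expression in large parentheses is $n^{10\eta+\delta+o(1)}=o(1)$. Since $1+p_0\le1/p_1$, eq. 4.1 proves eq. 2.7.

We next check that $q=o(p_1^z)$, for which $\alpha+\beta<1$ suffices. This is clear if $\beta=0$. If $\beta>0$, then $kp_0\to\infty$, so $\gamma\le\alpha$ and $\alpha+\beta-1\le\delta<0$. It follows from eq. 2.7 that

$$E(f-u_j^1)^2=Ef^2-2E\,u_j^1f+q\ \ge\ q-(1+o(1))\,q^2p_1^{-z}=(1-o(1))\,q .$$

Finally, $E\,u_j^1\hat v_j=q$, and $E\hat v_j^2\sim p_1^z$ by eq. 2.6. So one-step retrieval attains the bound. ∎

**4.3. Hetero-association.** The proof of eqs. 2.7 and 2.8 allows the components of $\mathbf u^1$ outside the cue to have different means $q_i\le p$, with $q_j$ in place of $q$. A hetero-associative matrix between two populations of size $n$ and mean activity $k$ is a block of the auto-associative matrix of the concatenated patterns. Thus both bounds also hold for such networks. In particular, bidirectional retrieval by low-degree polynomials cannot pass the load in eq. 2.9.

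## 5. Retrieval algorithms

**5.1. The spectrum of the silent synapses.** Identify a set $S$ with its indicator $(u_\mu)$. The kernel

$$Y(S,S')=1[S\cap S'=\emptyset]=\prod_\mu(1-u_\mu u'_\mu)$$

acts as a tensor power on $L^2$ of the product Bernoulli measure. The eigenvalues of one factor solve $x^2-(1-p)x-p(1-p)=0$. They are $\sigma_+=1-p^2+O(p^3)$ and $-\tau\sigma_+$, where $\tau=p(1+O(p))$. Write the normalized eigenfunctions as $\phi>0$ and $\phi h$. Then

$$1-uu'=\sigma_+\phi(u)\phi(u')\big(1-\tau h(u)h(u')\big).$$

The eigenvalue equation gives $\phi(1)/\phi(0)=(1-p)/\sigma_+$, and normalization gives $\phi(0)=1+p^2+O(p^3)$. Setting $u=u'=1$ shows that we may take $h(1)=\tau^{-1/2}$. Orthonormality then gives $h(0)=-\tau^{1/2}$.

Put $\sigma=\sigma_+^M\sim p_0$ and $\Phi(S)=\prod_\mu\phi(u_\mu)$. The value $\Phi(S)$ depends only on $|S|$. It is always at most $n^{O(1)}$, and it equals $1+\tilde O(\sqrt p)$ for regular $S$. For each set $I$ of pattern indices, $\Phi\prod_{\mu\in I}h(u_\mu)$ is an eigenfunction of $Y$ with eigenvalue $\sigma(-\tau)^{|I|}$. Therefore

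$$B(S,S')=\frac{\sigma\Phi(S)\Phi(S')-Y(S,S')}{\sigma\tau}$$

has operator norm one. Let $B_r$ be the kernel of its $r$-th power.

**LEMMA 5.1.** *For fixed $r\ge2$ and regular pairs,*

$$\tau B_r(S,S')=|S\cap S'|-\nu+\tilde O(\sqrt p). \tag{5.1}$$

*For $r\ge1$ and regular $S$,*

$$E_{S'}B_r(S,S')^2=O\big(1/(p^2p_0)\big). \tag{5.2}$$

*Proof.* The eigenfunction expansion gives

$$B_r(S,S')=(-\tau)^{-r}\Phi(S)\Phi(S')\Big[\prod_\mu\big(1+(-\tau)^rh(u_\mu)h(u'_\mu)\big)-1\Big].$$

For a regular pair,

$$\tau\sum_\mu h(u_\mu)h(u'_\mu)=|S\cap S'|-\tau|S\triangle S'|+\tau^2(M-|S\cup S'|)=|S\cap S'|-\nu+\tilde O(\sqrt p).$$

Also $\sum_\mu|h(u_\mu)h(u'_\mu)|=\tilde O(1/p)$. The nonlinear terms of the product thus contribute $\tilde O(p^{r-1})$ to $\tau B_r$, which proves eq. 5.1.

The function $-\sigma\tau B(S,\cdot)$ is an orthogonal projection of $Y(S,\cdot)$, whose squared norm is $(1-p)^{|S|}$. Further applications of $B$ do not increase the norm. This proves eq. 5.2. ∎

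**5.2. Recovering the coincidence counts.** Here and in section 5.3 we prove Theorem 2.2, so $\gamma<2\alpha-1$.

Given $S_i$, the number of silent synapses of neuron $i$ is binomial with mean $(n-1)(1-p)^{|S_i|}$. Its relative deviation is w.o.p. $\tilde O((np_0)^{-1/2})=o(p)$. Taking logarithms and rounding therefore gives every unit usage exactly. On this event, all values $B(S_i,S_j)$ with $i\ne j$ can be computed from $\mathbf A$. We analyze the estimator that uses the true values.

We estimate $B_r$ by sums over paths, a method familiar from community detection [8]. Fix an integer $s>2\gamma/(2\alpha-1-\gamma)$. Choose $\lceil\ln^2n\rceil$ disjoint families of neurons. Each consists of $s$ disjoint layers $V_1,\dots,V_s$ of size $N=\lfloor n/(s\lceil\ln^2n\rceil)\rfloor$. For distinct neurons $a,a'$ outside a family, put

$$P_{aa'}=\tau N^{-s}\sum_{i_1\in V_1,\dots,i_s\in V_s}B(S_a,S_{i_1})B(S_{i_1},S_{i_2})\cdots B(S_{i_s},S_{a'}).$$

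Condition on a regular pair $S_a,S_{a'}$. By eq. 5.1, the mean of $P_{aa'}$ is $X_{aa'}-\nu+o(1)$.

For the variance, consider two paths that coincide exactly in a set $I$ of layers. If $I=\emptyset$, they are independent. Otherwise such pairs form a fraction at most $N^{-|I|}$ of all pairs. The common neurons divide both paths into $|I|+1$ segments. After the other neurons are integrated out, a segment of length $r$ contributes $B_r^2$ evaluated at its endpoints. We may restrict these endpoints to regular pairs, because all kernels are bounded by $n^{O(1)}$.

If $|I|<s$, choose a segment of length at least two. By eq. 5.1, its factor is $\tilde O(p^{-2})$. If $|I|=s$, choose any segment and bound its factor by $O(p^{-2}p_0^{-2})$. Integrate the other $|I|$ segments by eq. 5.2, moving from the chosen segment towards $a$ and $a'$. With

$$\varepsilon=\frac1{Np^2p_0}=n^{-(2\alpha-1-\gamma)+o(1)},$$

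this yields

$$\mathrm{Var}\,P_{aa'}\le\tilde O(\varepsilon)+O(\varepsilon^s/p_0^2)+o(1)=o(1).$$

So the integer nearest to $\nu+P_{aa'}$ is $X_{aa'}$ with probability $1-o(1)$. The families avoiding $a$ and $a'$ are conditionally independent, and their majority vote is correct w.o.p. A union bound covers all pairs.

**5.3. Recall from three neurons.** As in [4], we pass from pairwise to higher intersection numbers. For a set $U$ of four neurons, compute

$$\Theta_U=\frac1k\sum_{i\notin U}\ \prod_{a\in U}\big(X_{ai}-p|S_a|\big).$$

Condition on pairwise regular sets $S_a$, $a\in U$. The summands are independent, and their factors are the centered sums $\sum_{\mu\in S_a}(u_i^\mu-p)$. A Bernoulli variable has fourth cumulant $p(1+O(p))$, and the three products of covariances are $\tilde O(p^2)$. Hence

$$E\,\Theta_U=\Big|\bigcap_{a\in U}S_a\Big|+\tilde O(p).$$

Each summand has absolute value at most $\ln^8n$ w.o.p., and at most $M^4$ always. Truncation and Hoeffding's inequality bound the deviation of $\Theta_U$ w.o.p. by $\tilde O(\sqrt n/k)$. This tends to zero because $\alpha>1/2$. Rounding gives all fourfold intersection numbers.

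Fix a triple and let the fourth neuron vary. Outside the triple, we obtain the sum of all patterns that contain it. All patterns have $(1+o(1))k$ active units w.o.p., so the total weight reveals whether exactly one pattern is present. In that case we have recovered it.

A given triple of one pattern lies in another pattern with probability at most $Mp^3=\tilde O(p)$. This proves the claim about three cue neurons. These events are independent for disjoint triples, so w.o.p. every pattern has a triple of its own. Running through all triples therefore lists all patterns. This proves Theorem 2.2, and Theorem 2.1(b) for $\beta=0$. ∎

**5.4. Larger cues.** We prove Theorem 2.1(b) for $\beta>0$. If $\beta>1-\alpha$, one-step retrieval succeeds by eq. 2.6. Otherwise $\delta>0$ implies $\gamma<\alpha$. By randomly thinning the cue we may assume $0<\beta<1-\alpha$ while keeping $\delta>0$.

Call the neurons $i\notin Z$ with $\hat v_i=1$ *candidates*. The algorithm combines neighborhood restriction with a spectral step, as in [1].

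1. Divide the neurons outside $Z$ into two fixed halves, with candidate sets $C_1$ and $C_2$.
2. Center the rows and columns of the block $(Y_{ij})_{i\in C_1,\,j\in C_2}$.
3. Compute its leading left and right unit singular vectors.
4. Return $Z$ and the neurons whose entries exceed $1/(2\sqrt k)$ in absolute value.

The point of the proof is that restriction to the candidates suppresses all competing patterns.

In this and the next subsection, the sets $S_i$ and the notation of section 5.1 refer to patterns $2,\dots,M$. Condition on $Z$ and on the sets $S_c$, $c\in Z$. Since $z=n^{\gamma+o(1)}$, w.o.p. these sets are pairwise regular, and each $\mu$ lies in at most $z/\ln n$ of them. Let $\mathcal H$ be the event that an independent random set $S$ meets every $S_c$.

The events of meeting two different sets $S_c,S_{c'}$ have covariance

$$(1-p)^{|S_c\cup S_{c'}|}-(1-p)^{|S_c|+|S_{c'}|}=\tilde O(p\,p_0^2).$$

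The sum of these covariances is $\tilde O(p)$. Conditioning on $\mu\in S$ merely removes $o(z)$ of the requirements. Lemma A.2 therefore gives, uniformly in $\mu$,

$$\mathrm{pr}[\mathcal H]=n^{-\beta+o(1)},\qquad\mathrm{pr}[\mathcal H\mid\mu\in S]=n^{-\beta+o(1)}. \tag{5.3}$$

The states $\omega_i=(S_i,u_i^1)$, $i\notin Z$, are independent and identically distributed. The indicator $\chi(\omega)$ of being a candidate is that of $\{u^1=1\}\cup\mathcal H$, so it is increasing. Define

$$\mathcal R(\omega,\omega')=\chi(\omega)\chi(\omega')\big(Y(S,S')-\sigma\Phi(S)\Phi(S')\big)$$

if $S$ and $S'$ are each regular, and $\mathcal R=0$ otherwise. Then $|\mathcal R|\le1$. Since $Y(S,\cdot)$ is decreasing, Harris's inequality gives

$$\sup_\omega E_{\omega'}\mathcal R(\omega,\omega')^2\le p_0\,n^{-\beta+o(1)}. \tag{5.4}$$

Let $\Pi$ be the projection onto the span of the functions $\Phi h(u_\mu)$. The spectrum in section 5.1 shows that

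$$\|\mathcal R\|\le\sigma\tau\|\chi\Pi\chi\|+\sigma\tau^2=\sigma\tau\|\Pi\chi\Pi\|+\sigma\tau^2 .$$

The matrix of $\Pi\chi\Pi$ has entries $\tilde E\,\chi h(u_\mu)h(u_{\mu'})$, where $\tilde E$ denotes expectation with density $\Phi^2$. Under this measure the $u_\mu$ are independent with mean $p\phi(1)^2\le p$, and the products of distinct $h(u_\mu)$ are orthonormal.

By monotonicity, a diagonal entry is at most $E(\chi\mid\mu\in S)=n^{-\beta+o(1)}$. By the ordinary Bessel inequality, the squares of the off-diagonal entries sum to at most $2\tilde E\chi\le n^{-\beta+o(1)}$. Therefore

$$\|\mathcal R\|\le p\,p_0\,n^{-\beta/2+o(1)}. \tag{5.5}$$

Let $\mathbf R$ be the matrix of $\mathcal R$ between the two halves. Lemma A.3 and eqs. 5.4 and 5.5 give, w.o.p.,

$$\|\mathbf R\|\le kp_0\,n^{-\beta/2+o(1)}+n^{(1-\beta-\gamma)/2+o(1)}+O(\ln^2n)=o(kp_0).$$

For the second term we used $\delta>0$, and for the third $\gamma<\alpha$.

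Let $\xi_1,\xi_2$ be the restrictions of $\mathbf u^1$ to $C_1,C_2$. For $s=1,2$ we have, w.o.p., $\|\xi_s\|^2\sim(1-\lambda)k/2$ and $|C_s|=n^{1-\beta+o(1)}\gg k$. When all sets are regular, the candidate block has entries

$$Y_{ij}=\big(\sigma\Phi(S_i)\Phi(S_j)+R_{ij}\big)(1-u_i^1u_j^1).$$

The terms containing $R_{ij}$ form a matrix of norm at most $2\|\mathbf R\|$. After centering, the vector $(\Phi(S_i))_{i\in C_s}$ has squared norm $|C_s|\,\tilde O(p)=o(k)$. The centered vector $(\Phi(S_i)u_i^1)_{i\in C_s}$ is within $o(\sqrt k)$ of $\xi_s$. Hence the centered block differs from $-p_0\,\xi_1\xi_2^T$ by $o(kp_0)$ in norm.

This rank-one matrix has norm of order $kp_0$. So the leading singular vectors are within $o(1)$ of $\pm\xi_s/\|\xi_s\|$. Each misclassified neuron contributes at least $1/(4k)$ to the squared distance, and there are thus $o(k)$ errors. This completes the proof of Theorem 2.1(b). ∎

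**5.5. Exhaustive search.** We prove Theorem 2.1(c); for identification by cliques at constant load, see [5]. Thin the cue so that $0<\beta<1-\alpha$. Then eq. 5.3 holds, since its proof did not use the sign of $\delta$. Return $Z$ together with a largest clique of $\mathbf A$ among the candidates. The set $\mathbf u^1\setminus Z$ is such a clique, though perhaps not a largest one. It therefore suffices to show that every clique of candidates outside $\mathbf u^1$ has size $o(k)$.

Fix a set $Z'$ of $z'=\lceil2\ln n/p_0\rceil$ neurons outside $Z$. Condition on their sets, assuming that all sets indexed by $Z\cup Z'$ are pairwise regular. Let $I_a$ indicate that $S$ meets $S_a$, and let $\mathcal H'$ be the event that $I_a=1$ for all $a\in Z'$. Lemma A.2 gives $\mathrm{pr}[\mathcal H']=\tilde O(p)$ and

$$\mathrm{Cov}(1_{\mathcal H},1_{\mathcal H'})\le\sum_{a\in Z'}\mathrm{Cov}(1_{\mathcal H},I_a)=\sum_{a\in Z'}\mathrm{pr}[I_a=0]\ \mathrm{pr}[S\in\mathcal H,\ S\setminus S_a\notin\mathcal H].$$

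The last event requires some $c\in Z$ and $\mu\in S_c\cap S_a$ such that $\mu\in S$, $S\in\mathcal H$, and $S$ avoids $S_c\setminus S_a$. There are at most $z\ln^2n$ choices. By Harris's inequality and eq. 5.3, each has probability at most $p\cdot2p_0\cdot n^{-\beta+o(1)}$. Since $zp_0$ and $z'p_0$ are $O(\ln n)$,

$$\mathrm{pr}[\mathcal H\cap\mathcal H']\le p\,n^{-\beta+o(1)}.$$

The probability that more than $k/\ln n$ further neurons have their sets in $\mathcal H\cap\mathcal H'$ is thus at most $2^{-k/\ln n}$. Because $\gamma<\alpha$, this permits a union bound over the at most $n^{z'}$ choices of $Z'$. All pairs are regular w.o.p., so no clique of false candidates has more than $z'+k/\ln n=o(k)$ members. ∎

## 6. Conclusions

The binomial theory of dense potentiation was developed for a single retrieval rule. For polynomial pattern activity and cues containing a fixed fraction of a pattern, we have shown that its maximal load also limits every polynomial read-out of degree $n^\eta$. Below the threshold, even the correlation achieved by one-step retrieval is asymptotically optimal in this class. The reason is Theorem 3.1, which carries a consequence of independence over to arbitrary low-degree statistics of the whole matrix.

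For small cues, one-step retrieval can greatly underestimate the memory. If $k=n^{\alpha+o(1)}$ with $\alpha>1/2$, then at any fixed fraction below $2-1/\alpha$ of the full capacity the binary matrix yields all coincidence counts in polynomial time, and three neurons recall a pattern exactly.

We have not treated the boundary $\delta=0$, logarithmic or nearly linear activity, or cues with false units. We have also not shown that the algorithms of section 5 can be realized by low-degree polynomials or by local neural dynamics.

## Appendix A. Lemmas

**LEMMA A.1** (Schwarz). *Let $f$ be holomorphic with $|f|\le C$ on the closed polydisc $|y_i|\le y_*$. If $f$ vanishes whenever some $y_i=0$, then $|f(\mathbf y)|\le C\prod_i(|y_i|/y_*)$.*

*Proof.* Apply the maximum principle, one variable at a time, to $f/\prod_iy_i$. ∎

Harris's inequality [7] states that increasing functions of independent binary variables have nonnegative covariance. The following consequence is standard; compare [11].

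**LEMMA A.2.** *Let $f$ be an increasing function and $I_1,\dots,I_m$ increasing indicator functions of independent binary variables. Then*

$$\mathrm{Cov}\Big(f,\prod_aI_a\Big)\le\sum_a\mathrm{Cov}(f,I_a),\qquad 0\le E\prod_aI_a-\prod_aEI_a\le\sum_{a<b}\mathrm{Cov}(I_a,I_b).$$

*Proof.* The function $\sum_aI_a-\prod_aI_a$ is increasing, so Harris's inequality gives the first claim. The second follows by induction, applying the first to $f=I_m$ and $I_1,\dots,I_{m-1}$. ∎

**LEMMA A.3.** *Let $\mathcal R$ be a symmetric kernel on a finite probability space, with $|\mathcal R|\le1$, operator norm $\|\mathcal R\|$, and $\sup_\omega E_{\omega'}\mathcal R(\omega,\omega')^2\le v$. Let $\mathbf R$ be its matrix between two independent i.i.d. samples of size at most $n$. Then w.o.p.*

$$\|\mathbf R\|=O\big(n\|\mathcal R\|+\sqrt{nv}\,\ln n+\ln^2n\big).$$

*Proof.* We use the following case of Oliveira's inequality [12, Lemma 1]. Let $\mathbf x_1,\dots,\mathbf x_N$ be i.i.d. vectors of any finite dimension with $\|\mathbf x_i\|^2\le L$ and $\|E\mathbf x_1\mathbf x_1^T\|\le1$. Then

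$$\mathrm{pr}\Big[\Big\|\frac1N\sum_i\mathbf x_i\mathbf x_i^T-E\mathbf x_1\mathbf x_1^T\Big\|\ge2\Big]\le4N^2e^{-N/(8L)}.$$

Rescaling removes the normalization and shows that, for $N\le n$, w.o.p.

$$\Big\|\sum_i\mathbf x_i\mathbf x_i^T\Big\|\le3\big(n\|E\mathbf x_1\mathbf x_1^T\|+L\ln^2n\big). \tag{A.1}$$

Apply this in $L^2$ to the functions $\mathcal R(\cdot,\omega_j')$ of the second sample. Their Gram matrix $\Sigma$ has norm at most $3(n\|\mathcal R\|^2+v\ln^2n)$.

Given the second sample, the rows of $\mathbf R$ are i.i.d. with second moment matrix $\Sigma$. By Bernstein's inequality, applied conditionally on the state of a row, w.o.p. every row has squared length at most $L=2nv+\ln^2n$. Replacing longer rows by zero can only decrease the second moment matrix. A second application of eq. A.1 gives $\|\mathbf R\|^2\le3(n\|\Sigma\|+L\ln^2n)$, which proves the claim. ∎
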